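\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{B_\star}
\newcommand{\T}{T_\star}
\newcommand{\Tc}{T_\ddagger}
\newcommand{\uT}{\overline{T}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\hatpi}{\widehat{\pi}}

\title{A Short Proof that Reaching Goals is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
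We revisit the lower bound of Chen, Tirinzoni, Pirotta and Lazaric for the Stochastic Shortest Path (SSP) problem with a generative model. It states that learning an $\epsilon$-optimal policy takes $\Omega(SA\B^3\ln(1/\delta)/(\cmin\epsilon^2))$ samples, even when the optimal policy reaches the goal quickly, and may be impossible when $\cmin=0$. We give a short, self-contained proof of both claims and of their extension to learners who know a bound on the optimal hitting time.

The alternative instances are chosen so that the geometric mean of their transition functions is almost that of the hard instance. The change of measure is then a single application of the AM--GM inequality. It needs no concentration inequality, no divergence, and no count of the samples spent on each state-action pair. The proof covers a wider range of parameters than the original, and it allows the returned policy to be randomized and history-dependent.
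\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path (SSP) problem, an agent pays a cost at each step until it arrives at a goal state, and it wants the expected total to be small \citep{bertsekas1991}. Suppose that the transitions are unknown but can be sampled from a generative model. \citet{tarbouriech2021} showed that a near-optimal policy can be learned with a number of samples proportional to $\Tc=\B/\cmin$, where $\B$ is the largest optimal value and $\cmin$ is the smallest cost. This ratio can be far larger than the time $\T$ that the optimal policy needs to reach the goal.

The main theorem of \citet{chen2023} says that the factor $\Tc$ cannot be replaced by $\T$, and that some instances with $\cmin=0$ cannot be learned at all. For positive costs, their proof follows the bandit argument of \citet{mannor2004}. It bounds the fluctuations of the observed transitions by Kolmogorov's inequality and estimates a likelihood ratio on the resulting event. It then deduces that each pair is often sampled many times, and combines the pairs by Markov's inequality. The usual shortcut for such arguments relies on the Kullback--Leibler (KL) divergence \citep{kaufmann2016,domingues2021}, which moves the work into a divergence decomposition and the data-processing inequality.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of each idea used here.} This suggests the following question.

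\begin{center}
\textit{Question: Can the lower bound be proved by comparing likelihoods\\ one transcript at a time, with no probabilistic estimate?}
\end{center}

We show that it can. In the classical construction, each alternative instance improves one state-action pair. We let it also \emph{worsen} one pair at another state. In the product of all the alternatives' likelihoods, the two changes cancel to first order on every transcript, and the AM--GM inequality finishes the proof. The same lemma handles zero costs. Table~\ref{tab:summary} compares the arguments.

Our subject is the two theorems in Sections~3.1 and~3.2 of \citet{chen2023}, which we prove in full without using any cited result. We do not revisit their algorithms or their results on other learning objectives.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.18\textwidth}p{0.38\textwidth}p{0.33\textwidth}}
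\toprule
Argument & Change of measure & From one pair to $SA$ pairs\\
\midrule
\citet{chen2023} & Maximal inequality, then a likelihood ratio estimate on a good event & Tail bound for each sample count, then Markov's inequality\\
KL method & Divergence decomposition, data processing, estimates of the binary KL & Sum of expected sample counts\\
This paper & AM--GM on each transcript & No separate step\\
\bottomrule
\end{tabular}
\caption{Ingredients of the finite lower bound. The second row describes the method as used for bandits and finite-horizon problems. We know of no written version for SSP.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

We use the setting and notation of \citet{chen2023}. An instance $\calM=(\calS,\calA,g,c,P)$ has $S$ states, $A$ actions, and an absorbing cost-free goal $g\notin\calS$. Taking action $a$ at $s\in\calS$ costs $c(s,a)\in[0,1]$ and leads to $s'$ with probability $P(s'|s,a)$. The smallest of these costs is $\cmin$. Only $P$ is hidden from the learner.

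A policy $\pi$ may be randomized and history-dependent. Its expected total cost from $s$ is $V^\pi(s)$, and it is \emph{proper} if it reaches $g$ almost surely from every state. Let $\pi^\star$ be an optimal proper policy, taken stationary and deterministic, and let $V^\star$ be its value. We write $\B=\max_sV^\star(s)$ and $\Tc=\B/\cmin$, and $\T$ is the largest expected time that $\pi^\star$ takes to reach $g$. Division by $\cmin=0$ gives $\infty$.

\paragraph{Learning objective}
The learner adaptively queries pairs $(s,a)$, and each query returns a fresh sample from $P(\cdot|s,a)$. After a random number $\calT$ of queries it returns a policy $\hatpi$. A policy $\pi$ is \emph{$\epsilon$-optimal} if $V^\pi(s)\le V^\star(s)+\epsilon$ for all $s\in\calS$.

\begin{definition}[$(\epsilon,\delta)$-Correctness]
An algorithm is $(\epsilon,\delta)$-correct with sample complexity $n(\cdot)$ if every instance $\calM$ satisfies
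$\PP_\calM(\calT\le n(\calM),\ \hatpi\text{ is $\epsilon$-optimal in }\calM)\ge1-\delta$.
\end{definition}

In particular, on any instance such an algorithm returns a policy that is not $\epsilon$-optimal with probability at most $\delta$.

\paragraph{Other notation}
A learner with \emph{prior knowledge} $\uT$ has to be correct only on instances with $\T\le\uT$. The value $\uT=\infty$ means no prior knowledge. For an instance $\calM_i$, we write $P_i$ for its transition function, $V_i^\pi$ and $V_i^\star$ for its value functions, and $\PP_i$ for the law of the learner's run.

\section{Lower Bounds with a Generative Model}\label{sec:lower}

\subsection{Lower Bound without Prior Knowledge}

\begin{theorem}\label{thm:main}
\textup{(a)} Let $S\ge3$, $A\ge2$, $\cmin>0$, $2\le B\le T_0\le B/\cmin$, $\epsilon\in(0,\frac{B}{12}]$ and $\delta\in(0,\frac12)$. There is an instance with $S$ states, $A$ actions, minimum cost $\cmin$, $\B=B$ and $\T=T_0$ on which every $(\epsilon,\delta)$-correct algorithm has sample complexity at least
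\[
\Tc\,\frac{\B^2(S-1)(A-1)}{288\,\epsilon^2}\,\ln\frac{1-\delta}{\delta}.
\]
\textup{(b)} There is an instance with $\cmin=0$ and $\B=\T=1$ on which, when $\uT=\infty$, every $(\epsilon,\delta)$-correct algorithm with $\epsilon\in(0,\frac12)$ and $\delta\in(0,\frac13)$ has infinite sample complexity.
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}.

\paragraph{Comparison with the original statement}
For part (a), \citet{chen2023} also assume $A\ge3$, $T_0\ge\log_AS+1$, $\epsilon<\frac1{32}$ and $\delta<\frac1{2e^4}$, and they obtain $\B=\Theta(B)$ and $\T=\Theta(T_0)$. We have $(S-1)(A-1)\ge SA/3$, and $\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta$ for $\delta\le\frac14$. So part (a) gives their bound $\Omega\big(\frac{\Tc\B^2SA}{\epsilon^2}\ln\frac1\delta\big)$ on their whole range. They state part (b) for $\delta<\frac1{16}$.

\paragraph{Proof Sketch}
For part (a), each state but one is a separate problem in which every action either exits to the goal or stays put. One fast action has value $B$. The other actions are slow and slightly worse: they cost $\cmin$ and exit with probability $p\approx1/\Tc$. There are $m=(S-1)(A-1)$ slow pairs, and one alternative instance for each. That alternative raises the exit probability of its pair to $p_+=(1+\Theta(\epsilon/B))p$, which forces the learner to change its answer. It also lowers the exit probability of the same action at the next state to $p_-=p^2/p_+$.

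Each slow pair is thus raised once and lowered once, and
\[
p_+p_-=p^2,\qquad(1-p_+)(1-p_-)\ge\rho\,(1-p)^2,\qquad\text{where }\ \ln\frac1\rho=\Theta\Big(\frac{\epsilon^2}{B^2\Tc}\Big).
\]
Whichever pair is queried and whatever is observed, the product of the $m$ likelihood ratios is multiplied by at least $\rho$. After $n$ queries their average is therefore at least $\rho^{n/m}$. Correctness then forces $(1-\delta)\rho^{n/m}\le\delta$, which is the stated bound.

For part (b), one state has two free self-loops. In an alternative instance, one loop leaks to the goal and the other to a costly state, both with a tiny probability. The learner has to know which is which, and a fixed number of samples is unlikely to show any leak.

\subsection{Lower Bound with Prior Knowledge}

The same construction applies when the learner knows a bound on $\T$. It is enough to cap the hitting time of the improved action at $\uT$.

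\begin{theorem}\label{thm:prior}
Let $S\ge3$, $A\ge2$, $\cmin\ge0$, $2\le B\le T_0\le\min\{B/\cmin,\uT\}<\infty$, $\epsilon\in(0,\frac B{12}]$ and $\delta\in(0,\frac12)$. There is an instance with $S$ states, $A$ actions, minimum cost $\cmin$, $\B=B$ and $\T=T_0\le\uT$ on which every $(\epsilon,\delta)$-correct algorithm with prior knowledge $\uT$ has sample complexity at least
\[
\min\{\Tc,\uT\}\,\frac{\B^2(S-1)(A-1)}{288\,\epsilon^2}\,\ln\frac{1-\delta}{\delta}.
\]
\end{theorem}

This is proved in Appendix~\ref{app:finite}. It contains the theorem in Section~3.2 of \citet{chen2023}, which assumes $T_0\le\uT/2$ along with the restrictions listed above. Theorem~\ref{thm:main}(a) is the case $\uT=\infty$.

\section{Conclusion}

We proved the SSP lower bound of \citet{chen2023} by balancing the alternative instances so that their likelihoods can be compared on every transcript. The method needs an instance in which each improvement can be offset by a harmless change elsewhere. It would be interesting to know whether a weighted version also gives sharp instance-dependent bounds.

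\appendix

\section{Related Work}\label{app:related}

The theorems proved here are due to \citet{chen2023}, apart from the wider ranges and the explicit constants. We also take three devices from them: the contest between a fast action and slow cheap ones, the free self-loop with an invisible leak, and a spare state that fixes $\cmin$. Comparing one reference instance with one alternative per arm goes back to \citet{mannor2004}. Many self-loops placed side by side appear in the discounted lower bound of \citet{azar2013}.

The simplest earlier route we know to adaptive bounds of this kind is the KL inequality of \citet[Lemma~1]{kaufmann2016}. \citet{domingues2021} develop it for finite-horizon problems and allow randomized output policies. Given its lemmas, that method could replace our change of measure, after truncating the run to pass from expected to high-probability sample complexity. Our argument dispenses with those lemmas. More recently, \citet{zurek2026} obtained sharp logarithmic factors for discounted and average-reward problems, also with randomized outputs. Their lower bounds are for nonadaptive sampling, whereas the theorems here concern adaptive learners.

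Multiplying two opposite perturbations of a density to cancel the first-order term is an old idea. It drives Mermin--Wagner arguments in statistical mechanics \citep{pfister1981}; see \citet{milos2015} for an account that uses AM--GM. For $m=2$, Lemma~\ref{lem:amgm} is also close to the classical testing bound based on the Hellinger affinity. What we add is a cyclic family of alternatives for which this cancellation handles adaptive sampling and yields the factors $SA$ and $\ln\frac1\delta$ in one step. We have not seen it used for bandits or MDPs.

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:proofs}

We first prove the change of measure and then treat the finite and infinite cases in turn.

\subsection{Change of Measure}

\begin{lemma}\label{lem:amgm}
Let $\calM_0,\calM_1,\dots,\calM_m$ differ only in their transitions, and let $\rho\in(0,1]$ satisfy
\begin{equation}\label{eq:balance}
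\prod_{i=1}^mP_i(s'|s,a)\ \ge\ \rho\,P_0(s'|s,a)^m\qquad\text{for all }s,a,s'.
\end{equation}
For any algorithm, any finite $n\ge0$ and any measurable set $G$ of policies, the event $\calE=\{\calT\le n,\ \hatpi\in G\}$ satisfies
$\frac1m\sum_{i=1}^m\PP_i(\calE)\ge\rho^{n/m}\,\PP_0(\calE)$.
\end{lemma}

\begin{proof}
The conclusion is linear in the laws $\PP_i$, so we may condition on the algorithm's internal randomness and assume that it is deterministic. Then $\calE$ is a set of complete transcripts $w=(s_t,a_t,s'_t)_{t=1}^k$ with $k\le n$, and this set is the same for all the instances. In $\calM_i$, such a transcript has probability $\PP_i(w)=\prod_{t=1}^kP_i(s'_t|s_t,a_t)$. By AM--GM and \eqref{eq:balance},
\[
\frac1m\sum_{i=1}^m\PP_i(w)\ \ge\ \Big(\prod_{i=1}^m\PP_i(w)\Big)^{1/m}\ \ge\ \rho^{k/m}\,\PP_0(w)\ \ge\ \rho^{n/m}\,\PP_0(w).
\]
Now sum over $w\in\calE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:prior}}\label{app:finite}

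It is enough to prove Theorem~\ref{thm:prior}. Set
\[
T=\min\{B/\cmin,\uT\},\qquad\eta=\frac{3\epsilon}B,\qquad p=\frac{1-\eta}T,\qquad p_+=\frac{1+\eta}T,\qquad p_-=\frac{p^2}{p_+}.
\]
Since $T\ge2$ and $\eta\le\frac14$, we have $0<p_-<p<p_+<1$ and $p\le\frac12$.

\paragraph{The instances}
Let $\calS=\Z_{S-1}\cup\{s_c\}$ and $\calA=\{0,\dots,A-1\}$. Every action either \emph{exits} to $g$ or stays at the current state. At $s_c$, all actions cost $\cmin$ and exit surely. In $\calM_0$, at each $s\in\Z_{S-1}$,
\begin{itemize}
\item action $0$ costs $B/T_0$ and exits with probability $1/T_0$;
\item each action $a\ne0$ costs $B/T$ and exits with probability $p$. We call such a pair $(s,a)$ \emph{slow}.
\end{itemize}
All costs lie in $[\cmin,1]$. Number the slow pairs from $1$ to $m=(S-1)(A-1)$. If $(s,a)$ is the $i$-th, obtain $\calM_i$ from $\calM_0$ by changing the exit probability of $(s,a)$ to $p_+$ and that of $(s+1,a)$ to $p_-$. Here $s+1\ne s$ in $\Z_{S-1}$, because $S\ge3$.

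Consider a state $s$ in any of these instances, where action $b$ has cost $c_b$ and exit probability $q_b>0$. Let $N_b<\infty$ be the expected number of times that a policy $\pi$ started at $s$ plays $b$. Then $N_bq_b$ is the probability of exiting through $b$, so
\begin{equation}\label{eq:value}
\sum_bN_bq_b=1\qquad\text{and}\qquad V^\pi(s)=\sum_bN_bc_b=B+\sum_bN_b\,(c_b-Bq_b).
\end{equation}
Thus $V^\pi(s)$ is a weighted average of the ratios $c_b/q_b$, and it is optimal to repeat the action with the smallest ratio. On $\Z_{S-1}$, action $0$ has ratio $B$. A slow action has ratio $B/(1+\eta)$ if it exits with probability $p_+$, and ratio above $B$ otherwise. Hence $\calM_0$ has $\B=B$ and $\T=T_0$, and $T=\min\{\Tc,\uT\}$. Each other $\calM_i$ has $\B=B$ and $\T=\max\{T_0,1/p_+\}\le\uT$, so the learner must be correct on it too.

\paragraph{Step 1: no policy is $\epsilon$-optimal in both $\calM_0$ and $\calM_i$, for $i\ge1$}
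Let $(s,a)$ be the $i$-th slow pair and let $\Delta=B\eta/T$. At state $s$, the two instances differ only in $q_a$. The coefficient $c_a-Bq_a$ equals $\Delta$ in $\calM_0$ and $-\Delta$ in $\calM_i$, and the other coefficients in \eqref{eq:value} are nonnegative. So every policy $\pi$ satisfies
\[
V_0^\pi(s)\ge B+\Delta N_a\qquad\text{and}\qquad V_i^\pi(s)\ge B-\Delta N_a',
\]
where $N_a$ and $N_a'$ are computed in $\calM_0$ and $\calM_i$ respectively. Every finite history that has not left $s$ is at most as likely in $\calM_i$ as in $\calM_0$, so $N_a'\le N_a$. Therefore
\begin{equation}\label{eq:sum}
V_0^\pi(s)+V_i^\pi(s)\ge2B.
\end{equation}
The claim follows, because
\[
V_0^\star(s)+V_i^\star(s)=B+\frac B{1+\eta}=2B-\frac{3\epsilon}{1+\eta}<2B-2\epsilon.
\]

\paragraph{Step 2: condition \eqref{eq:balance} holds with $\rho=e^{-32\eta^2/T}$}
Only slow pairs vary between the instances. Each one has exit probability $p_+$ in one alternative, $p_-$ in another, and $p$ in the remaining $m-2$. For the transition to $g$, it suffices that $p_+p_-=p^2$. For the self-loop,
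\[
\frac{(1-p_+)(1-p_-)}{(1-p)^2}=1-\frac{(p_+-p)^2}{p_+(1-p)^2}\ \ge\ 1-\frac{16\eta^2}T\ \ge\ \rho.
\]
The first inequality uses $p_+-p=2\eta/T$, $p_+\ge1/T$ and $p\le\frac12$. The second uses $16\eta^2/T\le\frac12$ and $1-x\ge e^{-2x}$ on $[0,\frac12]$.

\paragraph{Step 3: conclusion}
Suppose that an $(\epsilon,\delta)$-correct algorithm has sample complexity $n<\infty$ on $\calM_0$, and let $\calE=\{\calT\le n,\ \hatpi\text{ is $\epsilon$-optimal in }\calM_0\}$. Then $\PP_0(\calE)\ge1-\delta$, while Step~1 gives $\PP_i(\calE)\le\delta$ for all $i\ge1$. Lemma~\ref{lem:amgm} yields $\delta\ge\rho^{n/m}(1-\delta)$, that is,
\[
n\ \ge\ \frac{mT}{32\eta^2}\ln\frac{1-\delta}\delta\ =\ \frac{TB^2(S-1)(A-1)}{288\,\epsilon^2}\ln\frac{1-\delta}\delta.
\]
This proves the theorem. \qed

\begin{remark}
\citet{chen2023} join their states by a tree. The theorem does not need one, since $\epsilon$-optimality is required at every state, but the proof tolerates it. Inequality \eqref{eq:sum} holds at every state of $\Z_{S-1}$, because away from $s$ all ratios are at least $B$. If these states are made the leaves of a deterministic tree whose root-to-leaf paths all have the same cost, then Step~1 holds at the root and Step~2 is unchanged.
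\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Let $\calS=\{s_0,s_1\}$ and $\calA=\{0,1,2\}$. In $\calM_0$, actions $1$ and $2$ at $s_0$ cost $0$ and stay at $s_0$. Every other pair costs $1$ and leads to $g$. A proper policy must eventually play $0$ at $s_0$, so $\cmin=0$ and $\B=\T=1$.

Fix $q\in(0,1)$. For $j\in\{1,2\}$, obtain $\calM_j$ by letting both free actions leave $s_0$ with probability $q$: action $j$ to $g$, and action $3-j$ to $s_1$. Then $V_j^\star(s_0)=0$. Any policy $\pi$ leaves $s_0$ almost surely, and the action $X$ with which it leaves has the same law in $\calM_1$ and $\calM_2$. Its total cost in $\calM_j$ is $0$ if $X=j$ and $1$ otherwise, so
\[
V_1^\pi(s_0)+V_2^\pi(s_0)=\Pr(X\ne1)+\Pr(X\ne2)\ge1.
\]
As $\epsilon<\frac12$, no policy is $\epsilon$-optimal in both instances.

For finite $n$, the events $\calE_j=\{\calT\le n,\ \hatpi\text{ is not $\epsilon$-optimal in }\calM_j\}$, $j\in\{1,2\}$, therefore cover $\{\calT\le n\}$. Since $P_j\ge(1-q)P_0$ entrywise, Lemma~\ref{lem:amgm} with $m=1$ gives
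\[
(1-q)^n\,\PP_0(\calT\le n)\ \le\ (1-q)^n\big(\PP_0(\calE_1)+\PP_0(\calE_2)\big)\ \le\ \PP_1(\calE_1)+\PP_2(\calE_2)\ \le\ 2\delta.
\]
Neither $\calM_0$ nor the algorithm depends on $q$. Letting $q\to0$ gives $\PP_0(\calT\le n)\le2\delta<1-\delta$ for every finite $n$, so the sample complexity on $\calM_0$ is infinite. \qed

\begin{remark}
The instance of \citet{chen2023} has a single free loop, and their proof considers deterministic outputs. A policy that tosses one fair coin between exiting and looping forever is $\frac14$-optimal in that instance and in both of its alternatives. The second loop is what lets us treat all policies for every $\epsilon<\frac12$.
\end{remark}

\end{document}
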